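# On an elementary proof of the exponential value of labeled samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R(l,\infty)$ be the smallest probability of error in a two-class problem with $l$ labeled samples and infinitely many unlabeled samples from an identifiable mixture $\eta f_1+\bar\eta f_2$. Let $R^*$ be the Bayes risk and let $\rho=2\sqrt{\eta\bar\eta}\int\sqrt{f_1f_2}\,dx$. Castelli and Cover used Cramér's theorem to show that $R(l,\infty)-R^*$ decays with exponent $-\log\rho$. We replace the large deviations argument by one observation: when the labels of a training set are reversed one at a time, its likelihood must cross the geometric mean of its first and last values. This gives
$$\frac{\rho^{l+1}}{2(l+1)}\le\frac{R(l,\infty)-R^*}{1/2-R^*}\le\rho^{l}\qquad\text{for all } l\ge1,$$
and hence the exponent. The densities need not have common support.

## 1. Introduction

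Unlabeled data can reveal the components of a population, but only labeled data can tell which component is which class. Castelli and Cover (1995) found the exact exponential rate at which labels settle this question. Later work treats finite unlabeled samples (Castelli and Cover, 1996) and nonparametric multiclass problems (Dan et al., 2018); Mey and Loog (2019) give a survey.

The upper bound on the risk is the classical Bhattacharyya bound (Kailath, 1967). The difficulty is the matching lower bound, which Castelli and Cover take from Cramér's theorem. That theorem is usually proved by exponential tilting and the law of large numbers (Dembo and Zeitouni, 1993), and more briefly by subadditivity and convex duality (Cerf and Petit, 2011).

The simplest earlier route that we know passes through bounds for weighted majority votes (Gao et al., 2016; Manino et al., 2019), as proved by Kontorovich and Avital (2024, Theorem 4). They express the error through the log-likelihood ratio, pass to uniformly random votes, apply the Jensen and Cauchy–Schwarz inequalities, and compute a variance. Their bound applies here conditionally on the observations. One must then average it, controlling the unbounded logarithmic weights by truncation or a moment estimate.

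This paper needs none of those steps. The lower bound comes from integrating a single inequality between products of nonnegative numbers. Changing one coordinate at a time to find a pivotal step is the familiar hybrid argument (see, e.g., Goldwasser and Micali, 1984). Our contribution is inequality (8) below, in which the pivotal sample is deleted; we have not seen it elsewhere.

The framework is that of Castelli and Cover. A labeled sample $(X,\theta)\in\mathbb R^d\times\{1,2\}$ has $\theta=1$ with probability $\eta\in(0,1)$ and $\theta=2$ with probability $\bar\eta=1-\eta$. Given $\theta$, the observation $X$ has density $f_\theta$. The densities $f_1,f_2$ are distinct, and $f_1,f_2,\eta$ are unknown. We receive $l$ labeled samples and an infinite sequence of samples with their labels removed, and must guess the label $\theta_0$ of a further observation $X_0$. All samples are drawn independently. Put
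$$R^*=\int\min\{\eta f_1,\bar\eta f_2\}\,dx,\qquad \rho=2\sqrt{\eta\bar\eta}\int\sqrt{f_1f_2}\,dx .$$
Since $|a-b|=a+b-2\min\{a,b\}$, we have
$$1-2R^*=\int|\eta f_1-\bar\eta f_2|\,dx>0. \tag{1}$$
The integral is positive because distinct probability densities cannot be proportional.

## 2. The roles of unlabeled and labeled samples

The densities belong to a known family whose two-component mixtures are *identifiable*: a mixture determines its components and their weights, up to order. The empirical distribution of the unlabeled samples converges almost surely to the mixture. These samples therefore reveal a decomposition $\zeta g_1+\bar\zeta g_2$, and two possibilities remain:
$$Z=1:\ (\eta f_1,\bar\eta f_2)=(\zeta g_1,\bar\zeta g_2),\qquad Z=2:\ (\eta f_1,\bar\eta f_2)=(\bar\zeta g_2,\zeta g_1).$$
In the model of Castelli and Cover each has probability $1/2$. The numbers $R^*$ and $\rho$ are the same in both cases. So is the law of the unlabeled sequence, which consequently carries no further information. Thus $R(l,\infty)$ is the smallest probability of error in guessing $\theta_0$ from $X_0$ and the labeled samples, when $\zeta,g_1,g_2$ are known and $Z$ is not.

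Write $p(x,1)=\zeta g_1(x)$ and $p(x,2)=\bar\zeta g_2(x)$. For a string $s=(s_1,\dots,s_n)$ of labeled points $s_i=(x_i,\theta_i)$, let $\bar s_i$ be $s_i$ with its label reversed, let $\bar s=(\bar s_1,\dots,\bar s_n)$, and call
$$p(s)=p(s_1)\cdots p(s_n)$$
the *likelihood* of $s$. The labeled samples have density $p(s)$ if $Z=1$ and $p(\bar s)$ if $Z=2$.

The symbol $\int ds$ denotes integration over the observations and summation over the labels. Reversing the labels in any fixed set of positions leaves such an integral unchanged, since it only reorders the sum. Finally, define
$$m(s)=\min\{p(s),p(\bar s)\},\qquad M_l=\int m(s)\,ds,$$
where the integral is over strings of length $l$.

## 3. The risk with finitely many labeled samples

We first express the risk in terms of $M_l$. This also gives the value of the first labeled sample.

**Theorem 1.** *For an identifiable family of mixtures and every $l\ge1$,*
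$$R(l,\infty)=R^*+\left(\tfrac12-R^*\right)M_l. \tag{2}$$
*In particular, $R(1,\infty)=2R^*(1-R^*)$.*

**Proof.** Let $s$ be the labeled training set, let $X_0=x$, and write $a=p(x,1)$, $b=p(x,2)$. Averaging over $Z$, the joint density of $(s,x,\theta_0)$ is $\frac12[ap(s)+bp(\bar s)]$ at $\theta_0=1$ and $\frac12[bp(s)+ap(\bar s)]$ at $\theta_0=2$. An optimal rule chooses the larger, so
$$R(l,\infty)=\frac12\iint\min\{ap(s)+bp(\bar s),\ bp(s)+ap(\bar s)\}\,ds\,dx. \tag{3}$$
Taking $\min\{a,b\}[p(s)+p(\bar s)]$ out of both entries shows that the integrand equals
$$\min\{a,b\}\,[p(s)+p(\bar s)]+|a-b|\,m(s).$$
The first term integrates to $2R^*$ and the second, by (1), to $(1-2R^*)M_l$. This proves (2). When $l=1$, each of the two labels contributes $R^*$ to $M_1$, so $M_1=2R^*$. □

*Interpretation.* The best guess of $Z$ is wrong with probability $M_l/2$, and a wrong guess raises the risk from $R^*$ to $1-R^*$. Thus (2) is the two-stage decomposition of Castelli and Cover (1995, Eq. (7)). Deriving it from (3) takes care of optimality and of ties at once.

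We now come to the main theorem.

**Theorem 2.** *For an identifiable family of mixtures and every $l\ge1$,*
$$\left(\tfrac12-R^*\right)\frac{\rho^{l+1}}{2(l+1)}\ \le\ R(l,\infty)-R^*\ \le\ \left(\tfrac12-R^*\right)\rho^{l}. \tag{4}$$
*Consequently,*
$$-\lim_{l\to\infty}\frac1l\log\bigl(R(l,\infty)-R^*\bigr)=-\log\left(2\sqrt{\eta\bar\eta}\int\sqrt{f_1(x)f_2(x)}\,dx\right). \tag{5}$$

Eq. (5) is Theorem 2 of Castelli and Cover, here without the hypothesis of common support. If $\rho=0$, the excess risk vanishes and both sides of (5) are $+\infty$.

**Proof.** By (2), the bounds (4) amount to
$$\frac{\rho^{l+1}}{2(l+1)}\le M_l\le\rho^l. \tag{6}$$
For a string of length $n$, let
$$G(s)=\sqrt{p(s)p(\bar s)}=\prod_{i=1}^n\sqrt{p(s_i)p(\bar s_i)}. \tag{7}$$
Each factor integrates to $\rho$, so $\int G(s)\,ds=\rho^n$. Since $m\le G$, taking $n=l$ gives the upper bound.

For the lower bound take $n=l+1$. For $1\le k\le n$, form the string of length $l$
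$$t_k=(\bar s_1,\dots,\bar s_{k-1},s_{k+1},\dots,s_n).$$
We claim that
$$G(s)\le\sum_{k=1}^n\,[p(s_k)+p(\bar s_k)]\;m(t_k). \tag{8}$$
We may assume $G(s)>0$. Neither side changes when $s$ is replaced by $\bar s$, so we may also assume $p(s)\ge G(s)\ge p(\bar s)$.

Reverse the labels of $s$ one at a time, from left to right. Step $k$ changes the likelihood from $p(s_k)p(t_k)$ to $p(\bar s_k)p(t_k)$. The likelihood starts at $p(s)$ and ends at $p(\bar s)$, so at some step $k$,
$$p(s_k)p(t_k)\ \ge\ G(s)\ \ge\ p(\bar s_k)p(t_k).$$
By (7), the product of $p(\bar s_k)p(t_k)$ and $p(s_k)p(\bar t_k)$ is $G(s)^2$. The right-hand inequality therefore gives $p(s_k)p(\bar t_k)\ge G(s)$. Together with the left-hand inequality, this says that $p(s_k)\,m(t_k)\ge G(s)$, which proves (8).

Now integrate (8). In the $k$th term, the bracket depends only on $s_k$ and integrates to $2$, while $m(t_k)$ depends only on the other $l$ points and integrates to $M_l$. Hence $\rho^{l+1}\le2(l+1)M_l$, which completes (6) and (4). Since $\frac12-R^*>0$ by (1), taking logarithms in (4) and dividing by $l$ yields (5). □

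## 4. Discussion and conclusions

The proof rests on a symmetry of the problem: reversing a label may change the likelihood, but it never changes the geometric mean $G$. On the way from a training set to its reversal, some sample tips the decision about $Z$. Once that sample is deleted, the others are ambiguous enough to account for $G$. Deleting a sample costs one factor of $\rho$, not knowing its position costs a factor of $l+1$, and not knowing the direction of the crossing costs a factor of $2$. None of these affects the exponent.

For $\rho>0$ the argument gives
$$R(l,\infty)-R^*=\exp\{l\log\rho+O(\log l)\},$$
with explicit constants, in place of the remainder $o(l)$ in the original theorem. We do not claim that the polynomial factor is optimal. Finer analysis gives prefactors of order $l^{-1/2}$, both in large deviations (Bahadur and Ranga Rao, 1960) and for symmetric channels (Richardson and Urbanke, 2008, Ch. 4). The exact exponential value of labeled samples, however, requires only the identity (2) and the inequality (8).
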